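\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{conjecture}[lemma]{Conjecture}

\title{Common sets of uniqueness and maximum likelihood estimation\\ for sparse Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Skalski and Stroi\'nski found a sample of $k+1$ points for which the maximum likelihood estimator exists in the Ising model on every graph with $k$ vertices. We determine how far this number can be lowered if the sample has to serve only the $d$-degenerate graphs, or only the graphs of maximum degree at most $d$. For all $2\le d<k$ the answer is $d\log k/\log d$, up to absolute constant factors. It is $(1+o(1))d$ when $d\to\infty$ and $k=d^{1+o(1)}$. We then show that independent uniform observations lose a factor of order $\log d$: for $5\le d\le k^{1/300}$, the number of them needed to serve all $d$-degenerate graphs is of order $d\log k$ with high probability.
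\end{abstract}

{\small\textbf{Key words:} maximum likelihood, Ising model, set of uniqueness, level sets, degeneracy.

\textbf{Mathematics Subject Classification (2020):} 62F10, 62H22, 05D40.}

\section{Introduction}

In a discrete exponential family the likelihood need not attain its supremum. Bogdan, Bosy and Skalski~\cite{BBS} proved that the maximum likelihood estimator (MLE) exists exactly when the sample is a set of uniqueness, that is, when no non-zero, non-negative function from the space of exponents vanishes on it. Skalski and Stroi\'nski~\cite{SS} studied the smallest such sets for the Ising model on $k$ vertices. They exhibited a level set with $k+1$ points which is of uniqueness for the complete graph, and they pointed out that it therefore serves all graphs at once. Their lower bound, of order $\log k$, comes from inspecting two coordinates at a time.

A sample serving many graphs at once is what one needs in order to compare these graphs by their fitted models. In model selection, however, the candidates are usually sparse, cf.~\cite{BD,SW}. For centered Gaussian graphical models the simultaneous requirement costs nothing: $d+1$ generic observations suffice for each $d$-degenerate graph, see Gross and Sullivant~\cite{GS}, and hence for all of them together. For binary data the answer must depend on $k$, and we are not aware of earlier work determining this dependence.

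We prove that for $2\le d<k$ the smallest sample for which the MLE exists on all $d$-degenerate graphs has size of order
\[
\frac{d\log k}{\log d}.
\]
The lower and the upper bound of~\cite{SS} are the two ends of this formula. We also prove that, for $5\le d\le k^{1/300}$, a uniform iid sample needs size of order $d\log k$. In this range, as $d\to\infty$, the optimal order therefore cannot be reached by drawing the points independently and uniformly.

The expression $d\log k/\log d$ is familiar from coin weighing, and our lower bound is the counting argument of that area, cf.\ Erd\H{o}s and R\'enyi~\cite{ER}. The closest upper bound is due to Bshouty and Mazzawi~\cite{BM}, following Choi and Kim~\cite{CK}: a polynomial of bounded degree with $m$ monomials is determined by its values at $O(m\log k/\log m)$ fixed points of $\{0,1\}^k$. This handles the squares of sparse affine functions. A general exponent on a $d$-degenerate graph, however, may have about $kd$ monomials, and our samples are much too small to determine it. The main new step is to exploit non-negativity through many small copies of the level set from~\cite{SS}.

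Section~\ref{sec:level} introduces these copies and derives a criterion for their union to be of uniqueness. Section~\ref{sec:extr} contains the results on the smallest and on random samples. The longer proofs are collected in Section~\ref{sec:proofs}.

\subsection{Discrete exponential families}
Let $k\ge3$, $[k]=\{1,\dots,k\}$ and $\X=\{-1,+1\}^k$. All logarithms are natural. Given a linear space $\B\subset\R^{\X}$ containing the constants, $e(\B)$ denotes the family of densities proportional to $e^{\varphi}$, $\varphi\in\B$, and $\B_+=\{\varphi\in\B:\varphi\ge0\}$. A set $U\subset\X$ is \emph{of uniqueness} for $\B_+$ if every $\varphi\in\B_+$ vanishing on $U$ vanishes on $\X$.

\begin{theorem}[{\cite[Theorem 2.2]{BBS}}]\label{thm:BBS}
A sample admits an MLE in $e(\B)$ if and only if the set of its points is of uniqueness for $\B_+$.
\end{theorem}

\subsection{Ising model on sparse graphs}
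For a graph $G$ on $[k]$, let $\B(G)$ consist of the functions
\begin{equation}\label{eq:phi}
\varphi(x)=a_0+\sum_{j}a_jx_j+\sum_{i<j}a_{ij}x_ix_j,
\end{equation}
where $a_{ij}=0$ unless $\{i,j\}$ is an edge. The Ising model on $G$ is $e(\B(G))$, so every vertex and every edge has its own parameter. For the complete graph we write $\B^k_2$, as in~\cite{SS}. We put $a_{ji}=a_{ij}$ and $a_{jj}=0$, and we call $(a_{1j},\dots,a_{kj})$ the $j$-th \emph{row} of $\varphi$. A vector is \emph{$d$-sparse} if it has at most $d$ non-zero entries. A graph is \emph{$d$-degenerate} if each of its non-empty subgraphs has a vertex of degree at most $d$.

\begin{definition}
We call $U\subset\X$ a set of $d$-uniqueness if it is of uniqueness for $\B(G)_+$ for every $d$-degenerate graph $G$ on $[k]$.
\end{definition}

By Theorem~\ref{thm:BBS}, these are the samples for which the MLE exists on all $d$-degenerate graphs. Two observations will be used repeatedly.

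\begin{remark}\label{rem:row}
Let $G$ be $d$-degenerate. If $\varphi\in\B(G)$ has a non-zero row, then it has a non-zero $d$-sparse row. To see this, apply the definition to the subgraph formed by the edges with $a_{ij}\ne0$ and their endpoints.
\end{remark}

\begin{remark}
Let $\varphi\in(\B^k_2)_+$ have $j$-th row $w$. Reversing the sign of $x_j$ changes $\varphi(x)$ by $-2x_j(a_j+\langle w,x\rangle)$. Hence
\begin{equation}\label{eq:flip}
x_j\left(a_j+\langle w,x\rangle\right)\le0\qquad\text{whenever }\varphi(x)=0.
\end{equation}
\end{remark}

\section{Lifted level sets}\label{sec:level}

\subsection{Introduction and motivation}
Let $W^B_D$ be the set of points of $\{-1,+1\}^B$ whose number of positive coordinates lies in $D$. Our building block is $W^B_{\{1,B\}}$, which has $B+1$ elements. We include a short proof of its key property.

\begin{lemma}[{\cite[Lemma 2.4]{SS}}]\label{lem:SS}
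For $B\ge3$ the set $W^B_{\{1,B\}}$ is of uniqueness for $(\B^B_2)_+$.
\end{lemma}
\begin{proof}
The mean of $\varphi\in(\B^B_2)_+$ over $W^B_{\{t\}}$ is a polynomial in $t$ of degree at most two, non-negative on $\{0,\dots,B\}$. If it vanishes at $1$ and $B$, it equals $c(t-1)(t-B)$. The values at $0$ and $2$ force $c=0$, so $\varphi=0$.
\end{proof}

We transfer this set to $\X$ by gluing coordinates together. A \emph{signed partition} with $B$ classes is a pair $(h,\sigma)$, where $h:[k]\to[B]$ and $\sigma\in\{-1,+1\}^k$. Empty classes are allowed. The associated \emph{lift} is
\[
\iota:\{-1,+1\}^B\to\X,\qquad \iota(y)=\left(\sigma_1y_{h(1)},\dots,\sigma_ky_{h(k)}\right).
\]
If $\varphi\in(\B^k_2)_+$, then $\varphi\circ\iota\in(\B^B_2)_+$. Lemma~\ref{lem:SS} thus gives the following.

\begin{corollary}\label{cor:lift}
Let $B\ge3$. If $\varphi\in(\B^k_2)_+$ vanishes on $\iota(W^B_{\{1,B\}})$, then it vanishes on the whole image of $\iota$.
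\end{corollary}

At the price of $B+1$ observations we may therefore apply~\eqref{eq:flip} at $\iota(y)$ for all $2^B$ sign patterns $y$. In particular, the pattern may be chosen depending on $\varphi$.

\subsection{A criterion for the Ising model}
A \emph{system} $\Pi$ is a list of signed partitions $(h_l,\sigma_l)$, $l=1,\dots,L$, with a common number $B\ge3$ of classes. With $\iota_l$ denoting their lifts, put
\[
U(\Pi)=\bigcup_{l=1}^L\iota_l\left(W^B_{\{1,B\}}\right),\qquad\text{so that}\qquad |U(\Pi)|\le L(B+1).
\]
We attach to $\Pi$ an $LB\times k$ matrix $M$ and a number $\lambda$, given by
\[
(Mw)_{l,b}=\sum_{i:\,h_l(i)=b}\sigma_{l,i}w_i,\qquad\qquad
\lambda=\max_{i\ne j}\left|\{l:h_l(i)=h_l(j)\}\right|.
\]
Each column of $M$ has exactly $L$ non-zero entries, all equal to $\pm1$. Matrices of this form are known from data streams~\cite{CCF}.

\begin{definition}
The system $\Pi$ detects $w\in\R^k$ if $\|Mw\|_1>2\lambda\|w\|_1$.
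\end{definition}

\begin{theorem}\label{thm:criterion}
Suppose that every non-zero $d$-sparse vector is detected by at least one of the systems $\Pi_1$, $\Pi_2$. Then $U(\Pi_1)\cup U(\Pi_2)$ is a set of $d$-uniqueness.
\end{theorem}
\begin{proof}
First let $\Pi$ be any system and let $\varphi\in(\B^k_2)_+$ vanish on $U(\Pi)$. We claim that $\Pi$ detects no row of $\varphi$. Let $w$ be the $j$-th row, fix $l$, and write $z_b=(Mw)_{l,b}$ and $b_0=h_l(j)$. By Corollary~\ref{cor:lift}, $\varphi$ vanishes at $\iota_l(y)$ and at $-\iota_l(y)=\iota_l(-y)$, for every $y$. Adding the inequalities~\eqref{eq:flip} at these two points removes $a_j$ and leaves
\[
\sigma_{l,j}\,y_{b_0}\sum_{b=1}^By_bz_b\le0.
\]
Take $y_{b_0}=\sigma_{l,j}$, and for $b\ne b_0$ choose $y_b$ with $y_bz_b=|z_b|$. We get $\sum_{b\ne b_0}|z_b|\le|z_{b_0}|$. Since $w_j=0$, it follows that
\[
\sum_{b=1}^B|z_b|\le2|z_{b_0}|\le2\sum_{i\ne j:\ h_l(i)=h_l(j)}|w_i|.
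\]
Summing over $l$ yields $\|Mw\|_1\le2\lambda\|w\|_1$, as claimed.

Now let $G$ be $d$-degenerate and let $\varphi\in\B(G)_+$ vanish on $U(\Pi_1)\cup U(\Pi_2)$. By the claim and Remark~\ref{rem:row}, all rows of $\varphi$ are zero. Thus $\varphi$ is affine. It vanishes at two antipodal points, so its mean $a_0$ is zero. As $\varphi\ge0$, we conclude that $\varphi=0$.
\end{proof}

\section{Extremal properties}\label{sec:extr}

For $1\le d\le k-1$ we consider two quantities:
\begin{enumerate}
\item $u_d(k)$, the least size of a set of $d$-uniqueness;
\item $g_d(k)$, the least size of a subset of $\X$ whose projection onto any $d+1$ coordinates is of uniqueness for $(\B^{d+1}_2)_+$.
\end{enumerate}
They connect the two quantities of~\cite[Sec.~3]{SS}. Namely, $g_1(k)$ is the least size $g(k,2)$ of a set meeting all $(k-2)$-subcubes, while $g_{k-1}(k)=u_{k-1}(k)$ is the least size $u(k,2)$ of a set of uniqueness for $(\B^k_2)_+$.

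We begin with the lower bound. It combines the squaring argument behind Rao's inequality for orthogonal arrays~\cite{Rao} with the coin-weighing count.

\begin{lemma}\label{lem:lower}
For $1\le d\le k-1$ we have
\[
u_d(k)\ge g_d(k)\ge\max\left\{d+2,\ \frac{d\log(k/d)}{\log(6d)}\right\}.
\]
\end{lemma}
\begin{proof}
A clique on $d+1$ vertices, together with isolated vertices, is $d$-degenerate. This gives the first inequality. Let $U=\{x^1,\dots,x^n\}$ be as in the definition of $g_d(k)$. No non-zero affine function $f$ of $d+1$ coordinates vanishes on $U$, because $f^2$ is non-negative and quadratic. Counting dimensions gives $n\ge d+2$.

Put $m=\lceil d/2\rceil$. For an $m$-element set $S\subset[k]$ let $Z_i(S)=|\{j\in S:x^i_j=1\}|$. The vector $(Z_1(S),\dots,Z_n(S))$ determines $S$, since $\sum_{j\in S}x_j-\sum_{j\in S'}x_j$ involves at most $2m\le d+1$ coordinates. For a uniformly random $S$, each $Z_i$ is hypergeometric with variance at most $m/4$. An integer random variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$, as one sees by adding an independent uniform variable on $[0,1]$ and comparing with a Gaussian. Since $2\pi e(\frac m4+\frac1{12})\le6d$, subadditivity of entropy gives
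\[
\frac d2\log\frac kd\le\log\binom km\le\frac n2\log(6d).\qedhere
\]
\end{proof}

The case $d=k-1$, together with Lemma~\ref{lem:SS}, shows that $u(k,2)=k+1$, which is Conjecture~3.8 of~\cite{SS}. Our main result is that Lemma~\ref{lem:lower} has the right order for every $d\ge2$.

\begin{theorem}\label{thm:main}
Let $2\le d\le k-1$, and define $\theta>0$ by $k=d^{1+\theta}$.
\begin{enumerate}
\item With an absolute constant $C$,
\[
\frac15\cdot\frac{d\log k}{\log d}\le g_d(k)\le u_d(k)\le C\,\frac{d\log k}{\log d}.
\]
\item As $d\to\infty$, uniformly in $k>d$,
\[
(1-o(1))\max\{1,\theta\}\,d\le g_d(k)\le u_d(k)\le(1+o(1))(1+4\theta)\,d.
\]
In particular, $g_d(k)$ and $u_d(k)$ are both $(1+o(1))d$ if $d\to\infty$ and $k=d^{1+o(1)}$.
\end{enumerate}
\end{theorem}

The proof, given in Section~\ref{sec:main}, applies Theorem~\ref{thm:criterion} to two random systems, so the construction is not explicit. One system detects the vectors dominated by a few entries, and the other detects the remaining $d$-sparse vectors.

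Theorem~\ref{thm:main} also measures the reach of local arguments. The lower bound for $u(k,2)$ in~\cite{SS} uses functions of two coordinates. Functions of $d+1$ coordinates give exactly the bound $g_d(k)$, and this is $o(k)$ whenever $d=o(k)$.

\begin{corollary}\label{cor:classes}
For each class of graphs on $[k]$ below, the smallest sample for which the MLE exists on every graph of the class has the stated size, up to absolute constant factors.
\begin{enumerate}
\item Maximum degree at most $d$, where $2\le d<k$: size $d\log k/\log d$.
\item Treewidth at most $d$, where $2\le d<k$: size $d\log k/\log d$.
\item At most $m$ edges, where $3\le m\le\binom k2$: size $\sqrt m\,\log k/\log m$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (3), let $d$ be the largest integer with $\binom{d+1}2\le m$, and note that a graph of minimum degree greater than $d$ has at least $\binom{d+2}2$ edges. Each of the three classes consists of $d$-degenerate graphs and contains all cliques on $d+1$ vertices. The size in question therefore lies between $g_d(k)$ and $u_d(k)$.
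\end{proof}

The square root in (3) is due to non-negativity. A sample determining every function of $\B(G)$, for a single graph $G$ with $m$ edges, needs at least $m+k+1$ points.

\begin{remark}
Adding cubic interactions costs at most a factor of two. Let $U$ be of uniqueness for $\B(G)_+$, and let $\varphi\ge0$ be the sum of a function from $\B(G)$ and any combination of products of three distinct coordinates. If $\varphi$ vanishes on $U\cup(-U)$, then $\varphi(x)+\varphi(-x)$ belongs to $\B(G)_+$ and vanishes on $U$. Hence $\varphi=0$.
\end{remark}

\subsection{Random samples}
Let $X^1,X^2,\dots$ be independent and uniform on $\X$, and let
\[
\nu_d(k)=\min\left\{n:\{X^1,\dots,X^n\}\text{ is a set of $d$-uniqueness}\right\}.
\]

\begin{theorem}\label{thm:random}
Let $k\to\infty$ and $5\le d=d(k)\le k^{1/300}$. Then
\[
\P\left(\tfrac1{40}\,d\log k<\nu_d(k)\le5\,d\log k\right)\to1.
\]
\end{theorem}

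For instance, if $d=\lfloor k^{1/300}\rfloor$, then $O(d)$ suitably chosen points are enough, whereas a uniform sample needs order $d\log d$ points. We have not optimized the constants or the exponent.

The upper bound is a separation count in the spirit of Cover~\cite{Cover}. The lower bound is the main point. We construct a $d$-degenerate bipartite graph, depending on the sample, and a non-constant energy on it for which every observation is a ground state. The construction does not bound the degrees on one side of this graph, so it does not apply to the class of graphs of maximum degree at most $d$. The proof is in Section~\ref{sec:random}.

We expect that the restriction on $d$ can be removed as follows.

\begin{conjecture}
As $k\to\infty$, uniformly in $1\le d\le k-1$, the variable $\nu_d(k)$ is of order $d\log(ek/d)$ with probability tending to one.
\end{conjecture}

\section{Proofs}\label{sec:proofs}

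\subsection{Construction of small sets of $d$-uniqueness}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $\log k/\log d=1+\theta$. The lower bound in (2) is immediate from Lemma~\ref{lem:lower}. For the one in (1), use $\log(6d)\le4\log d$ and $\max\{1,\theta/4\}\ge(1+\theta)/5$.

It remains to prove the upper bounds. The division of vectors into concentrated and spread ones is a standard device, see~\cite{RV,BM}. The use of random rounding in Step~3 follows Livshyts~\cite{Liv}.

\medskip\noindent\textbf{Step 1: concentrated vectors.}
The next lemma rests on the $\ell_1$ restricted isometry property of expanders, due to Berinde et al.~\cite{BGIKS}. It is proved in Section~\ref{sec:other}, as are the other lemmas of Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:peaked}
Let $2\le s\le k$. There is a system with $B=128s$ and $L=\lceil48\log k\rceil$ which detects every $w\ne0$ whose $s$ entries of largest modulus carry at least $\frac78$ of $\|w\|_1$.
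\end{lemma}

With $s=d$ this system detects all non-zero $d$-sparse vectors. Theorem~\ref{thm:criterion} gives $u_d(k)=O(d\log k)$, which proves (1) for bounded $d$. It is therefore enough to prove (2). From now on $d$ exceeds a sufficiently large absolute constant. Put
\[
\varepsilon=\frac{\log\log d}{\log d},\qquad s=\left\lceil\frac d{\log^2d}\right\rceil,
\]
so that $d^{\varepsilon}=\log d$. Let $\Pi_1$ be the system of Lemma~\ref{lem:peaked} for this $s$. Then
\begin{equation}\label{eq:size1}
|U(\Pi_1)|=O(s\log k)=O\left(\frac{(1+\theta)d}{\log d}\right).
\end{equation}

Suppose that $\Pi_1$ does not detect a $d$-sparse vector $w\ne0$. Then the entries outside the $s$ largest carry more than $\frac18\|w\|_1$, and fewer than $d$ of them are non-zero. Consequently,
\begin{equation}\label{eq:spread}
\text{at least $s$ entries of $w$ have modulus at least }\frac{\|w\|_1}{8d}.
\end{equation}
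We construct a system $\Pi_2$ detecting all non-zero $d$-sparse vectors with this property.

\medskip\noindent\textbf{Step 2: spread integer vectors.}
Let
\[
B=\lceil\sqrt d\,\rceil,\quad L=\left\lceil\frac{(1+25\varepsilon)(1+4\theta)d}{B}\right\rceil,\quad N=LB,\quad A=\lceil d^{1/4}\rceil,\quad T=A\log^2d.
\]
Choose all the values $h_l(i)\in[B]$ and $\sigma_{l,i}\in\{-1,+1\}$ independently and uniformly. Below, $M$ and $\lambda$ refer to this random system.

\begin{lemma}\label{lem:ball}
If $z\in\R^k$ has at least $s$ entries of modulus at least $A$, then
\[
\P\left(\|Mz\|_1\le NT\right)\le\left(4e\,\frac TA\sqrt{\frac Bs}\right)^N.
\]
\end{lemma}

The base on the right is at most $4e\sqrt2\,d^{-1/4}\log^3d\le d^{-1/4+4\varepsilon}$. Let $\mathcal N$ be the set of $d$-sparse vectors $z\in\mathbb Z^k$ with $\|z\|_1\le9dA$ which have at least $s$ entries of modulus at least $A$. Choosing a $d$-element set containing the support, then the signs, then the moduli, we find
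\[
|\mathcal N|\le\binom kd2^d\binom{9dA+d}{d}\le\left(\frac{ek}d\cdot20eA\right)^d\le d^{(\theta+1/4+\varepsilon)d}.
\]
For small $\varepsilon$ we have $(1+25\varepsilon)(1-16\varepsilon)\ge1+8\varepsilon$, whence
\[
N\left(\tfrac14-4\varepsilon\right)\ge(1+8\varepsilon)\left(\theta+\tfrac14\right)d\ge\left(\theta+\tfrac14+2\varepsilon\right)d.
\]
By the union bound, outside an event of probability at most $d^{-\varepsilon d}<\frac12$,
\begin{equation}\label{eq:net}
\|Mz\|_1>NT\qquad\text{for all }z\in\mathcal N.
\end{equation}

Next we bound $\lambda$. For $i\ne j$, the number of $l$ with $h_l(i)=h_l(j)$ is binomial with mean $L/B\le N/d$. Put $\Lambda=3(N/d)\log d$. Since $N/d\ge1+\theta$, we have $\Lambda\ge3\log k$. By the Chernoff bound, this number reaches $\Lambda$ with probability at most $(e/(3\log d))^\Lambda\le e^{-\Lambda}\le k^{-3}$. So, outside an event of probability less than $\frac12$,
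\begin{equation}\label{eq:lambda}
\lambda\le\frac{3N\log d}{d}.
\end{equation}
Let $\Pi_2$ be an outcome satisfying both~\eqref{eq:net} and~\eqref{eq:lambda}.

\medskip\noindent\textbf{Step 3: spread real vectors.}
Let $w\ne0$ be $d$-sparse and satisfy~\eqref{eq:spread}. Scale it so that $\|w\|_1=8dA$. Round the entries independently to $z_i\in\{\lfloor w_i\rfloor,\lceil w_i\rceil\}$, with $\E z_i=w_i$. Since $A$ is an integer, every outcome $z$ lies in $\mathcal N$. The columns of $M$ have squared length $L$, so
\[
\E\|M(z-w)\|_2^2=L\sum_i\operatorname{Var}z_i\le\frac{dL}4.
\]
Hence for some outcome
\[
\|M(z-w)\|_1\le\sqrt N\cdot\frac{\sqrt{dL}}2=\frac N2\sqrt{\frac dB}\le\frac{NT}2.
\]
Combining this with~\eqref{eq:net} and~\eqref{eq:lambda}, we obtain for large $d$
\[
\|Mw\|_1>\frac{NT}2=\frac{N\log^2d}{16d}\,\|w\|_1>2\lambda\|w\|_1.
\]
Thus $\Pi_2$ detects $w$.

\medskip\noindent\textbf{Step 4: conclusion.}
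By Theorem~\ref{thm:criterion}, $U(\Pi_1)\cup U(\Pi_2)$ is a set of $d$-uniqueness. We have
\[
|U(\Pi_2)|\le N\left(1+\frac1B\right)=(1+O(\varepsilon))(1+4\theta)d.
\]
Together with~\eqref{eq:size1}, this proves (2), with an error term $O(\log\log d/\log d)$.
\end{proof}

\subsection{Uniform random samples}\label{sec:random}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
All estimates are meant for sufficiently large $k$.

\medskip\noindent\textbf{Step 1: the upper bound.}
Let $n=\lfloor5d\log k\rfloor$. Suppose that $G$ is $d$-degenerate and that a non-zero $\varphi\in\B(G)_+$ vanishes at $X^1,\dots,X^n$. Then $\varphi$ is not constant. By Remark~\ref{rem:row}, either it has a non-zero $d$-sparse row, or all its rows vanish and $a_j\ne0$ for some $j\in[k]$. In both cases~\eqref{eq:flip} provides $j$ and a $d$-element set $S\subset[k]\setminus\{j\}$ for which the cone
\[
\mathcal C=\left\{f\text{ affine in the coordinates from }S:\ X^i_jf(X^i)\le0\text{ for all }i\le n\right\}
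\]
is non-trivial. The ambient space has dimension $d+1$.

Fix $j$ and $S$. For each $I\subset[n]$ with $|I|\le d$ select, by a rule depending only on $(X^i)_{i\in I}$, a non-zero function $f_I$ of this space vanishing at these points. If $\mathcal C\ne\{0\}$, then $\mathcal C$ contains $f_I$ or $-f_I$ for some $I$. Indeed, if the $n$ constraints have rank at most $d$, let $I$ index a basis of them. Otherwise $\mathcal C$ is pointed, and we let $I$ index $d$ independent constraints which are tight on an extreme ray.

A non-zero affine function is non-zero on at least half of the cube, and $j\notin S$. Hence, given $(X^i)_{i\in I}$ and the sign, each of the other constraints holds for $\pm f_I$ independently with probability at most $\frac34$. Therefore
\[
\P(\nu_d(k)>n)\le k^{d+1}\cdot2(n+1)^d\left(\tfrac34\right)^{n-d}.
\]
This tends to zero, because $d+1\le1.2d$, $\frac43(n+1)\le k^{0.1}$ and $5\log\frac43>1.4$.

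\medskip\noindent\textbf{Step 2: the core.}
We turn to the lower bound. Let $n=\lfloor\frac1{40}d\log k\rfloor$, let $r$ be the odd number in $\{d-1,d\}$, and put $K=\lfloor k^{1/14}\rfloor$ and $J=k-K$. Then $r\ge\max\{5,5d/6\}$ and
\begin{equation}\label{eq:param}
r\le K^{1/20},\qquad n\le\tfrac12r\log K\le K^{1/10},\qquad J\ge\tfrac12K^{14}.
\end{equation}
We write $x=(p,x_{K+1},\dots,x_k)$ and call $p\in\{-1,+1\}^K$ the \emph{core} of $x$. Let $p^i$ be the core of $X^i$, and set $t_i(p)=\langle p,p^i\rangle/K$.

Let $\omega$ consist of a uniformly random sequence of distinct indices $c_1,\dots,c_r\in[K]$ and of independent uniform signs $\sigma_1,\dots,\sigma_r$. Define
\[
\xi_a(p)=\sigma_ap_{c_a},\qquad f_\omega(p)=\sum_{a=1}^r\xi_a(p),\qquad Y(\omega)=\left(\sgn f_\omega(p^i)\right)_{i\le n}.
\]
As $r$ is odd, $Y(\omega)\in\{-1,+1\}^n$. For given cores, let $\pi(y)=2^n\,\P_\omega(Y(\omega)=y)$.

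\begin{lemma}\label{lem:core}
Let $\delta=K^{-2/5}$. With probability tending to one, the cores satisfy:
\begin{enumerate}
\item[(a)] $|t_i(p^{i'})|\le\delta$ for all $i\ne i'$;
\item[(b)] $\sum_{i=1}^nt_i(p)^4\le1-1/K$ for all $p\notin\{\pm p^1,\dots,\pm p^n\}$;
\item[(c)] $\E_\omega\,\pi(Y(\omega))\le\sqrt K$.
\end{enumerate}
\end{lemma}

We condition on such cores. Up to sign, the sum in (b) is the energy of a dense associative memory, cf.~\cite{KH}. It has degree four, but the remaining $J$ vertices will allow us to imitate it with sparse pairwise interactions. The starting point is an exact identity.

\begin{lemma}\label{lem:weights}
There are a constant $\kappa$ and functions $\alpha_1,\dots,\alpha_n$ of $\omega$, with values in $[0,2r^2]$, such that for all $i$ and all $p\in\{-1,+1\}^K$,
\[
\E_\omega\left[\alpha_i(\omega)\,|f_\omega(p)|\right]=\kappa+t_i(p)^4.
\]
\end{lemma}

\medskip\noindent\textbf{Step 3: choosing the graph.}
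The columns $Y_j=(X^1_j,\dots,X^n_j)$, $j>K$, are independent and uniform on $\{-1,+1\}^n$. Independently for each $j$, draw $\omega_j$ from the law of $\omega$ conditioned on $Y(\omega)=Y_j$. If $\pi(Y_j)=0$, let $\omega_j$ be any fixed value. Join $j$ to the $r$ indices appearing in $\omega_j$. The resulting graph $G$ is bipartite and $d$-degenerate.

Put $\tau_j=\pi(Y_j)\mathbf 1\{\pi(Y_j)\le K^3\}$. By the definition of $\pi$, every function $H$ satisfies
\[
\E\left[\tau_jH(\omega_j)\right]=\E_\omega\left[H(\omega)\mathbf 1\{\pi(Y(\omega))\le K^3\}\right].
\]
Take $H(\omega)=\alpha_i(\omega)|f_\omega(p)|\in[0,2r^3]$. By (c) and Markov's inequality, omitting the indicator changes the right-hand side by at most $2r^3K^{-5/2}\le K^{-2}$. So the mean of
\[
F_i(p)=\frac1J\sum_{j>K}\tau_j\,\alpha_i(\omega_j)\,|f_{\omega_j}(p)|-\kappa
\]
is within $K^{-2}$ of $t_i(p)^4$. The summands are independent and lie in $[0,K^4]$. By Hoeffding's inequality and~\eqref{eq:param}, $F_i(p)$ deviates from its mean by more than $K^{-2}$ with probability at most $2\exp(-2JK^{-12})\le2\exp(-K^2)$. There are $n2^K$ pairs $(i,p)$. Hence, with probability tending to one,
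\begin{equation}\label{eq:approx}
|F_i(p)-t_i(p)^4|\le2K^{-2}\qquad\text{for all }i\text{ and }p.
\end{equation}

\medskip\noindent\textbf{Step 4: exact ground states.}
Assume~\eqref{eq:approx}, and let $\Gamma$ be the $n\times n$ matrix with entries $\Gamma_{i'i}=F_i(p^{i'})$. By (a), every row of $\Gamma-\mathrm{Id}$ has $\ell_1$ norm at most $n(\delta^4+2K^{-2})\le3K^{-3/2}$. The Neumann series shows that $\Gamma\gamma=(1,\dots,1)^{\top}$ has a solution with $|\gamma_i-1|\le6K^{-3/2}$ for all $i$.

The function $\Phi=\sum_i\gamma_iF_i$ is even, so $\Phi(\pm p^i)=1$ for all $i$. At every other $p$, by (b) and~\eqref{eq:approx},
\[
\Phi(p)\le\left(1+6K^{-3/2}\right)\left(1-K^{-1}+2nK^{-2}\right)<1.
\]
Let $\zeta_j=J^{-1}\tau_j\sum_i\gamma_i\alpha_i(\omega_j)\ge0$, and define $\varphi\in\B(G)$ by
\[
\varphi(x)=1+\kappa\sum_{i=1}^n\gamma_i-\sum_{j>K}\zeta_j\,x_j\,f_{\omega_j}(p).
\]
Since $x_jf_{\omega_j}(p)\le|f_{\omega_j}(p)|$, we have $\varphi(x)\ge1-\Phi(p)\ge0$. Moreover $\varphi\ne0$, because $2n<2^K$. Finally, $\zeta_j>0$ implies $Y(\omega_j)=Y_j$, that is, $X^i_jf_{\omega_j}(p^i)=|f_{\omega_j}(p^i)|$ for all $i$. Therefore $\varphi(X^i)=1-\Phi(p^i)=0$ for all $i\le n$, and $\nu_d(k)>n$.
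\end{proof}

\subsection{Other proofs}\label{sec:other}

\begin{proof}[Proof of Lemma~\ref{lem:peaked}]
Take all signs equal to $+1$, and choose the values $h_l(i)$ independently and uniformly. For $S\subset[k]$ with $1\le|S|=t\le s$, let $D(S)=\sum_l(t-|h_l(S)|)$. Reveal the $tL$ values $h_l(i)$, $i\in S$, one at a time. Each repeats an earlier value of the same $h_l$ with conditional probability at most $s/B=1/128$, and $D(S)$ counts the repetitions. With $a=\lceil tL/16\rceil$,
\[
\P(D(S)\ge a)\le\binom{tL}a128^{-a}\le(e/8)^a\le e^{-tL/16}\le k^{-3t}.
\]
Since $\sum_{t\ge1}k^{-2t}<1$, some outcome has $D(S)\le|S|L/16$ for all these $S$. Two-element sets give $\lambda\le L/8$.

Given $w$, relabel the coordinates so that $|w_1|\ge|w_2|\ge\dots$, and let $w'=(w_1,\dots,w_s,0,\dots,0)$. Let $m_t$ be the number of $l$ with $h_l(t)\in h_l([t-1])$. Then $m_1+\dots+m_t=D([t])\le tL/16$ for $t\le s$. Summation by parts gives $\sum_{t\le s}m_t|w_t|\le L\|w'\|_1/16$. In each class, the modulus of the sum is at least the modulus of the first term minus the moduli of the others. Hence
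\[
\|Mw'\|_1\ge L\|w'\|_1-2\sum_{t\le s}m_t|w_t|\ge\tfrac78L\|w'\|_1.
\]
Also $\|M(w-w')\|_1\le L\|w-w'\|_1$. If $\|w'\|_1\ge\frac78\|w\|_1>0$, then
\[
\|Mw\|_1\ge\left(\tfrac{49}{64}-\tfrac18\right)L\|w\|_1>\tfrac14L\|w\|_1\ge2\lambda\|w\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
We use the theorem of Erd\H{o}s~\cite{Erdos}: a sum of $m$ numbers of modulus at least $A$, taken with independent uniform signs, falls in a given open interval of length $2A$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}$. This number is at most $(m+1)^{-1/2}$.

Fix $s$ indices with $|z_i|\ge A$, and let $n_{l,b}$ be the number of them with $h_l(i)=b$. Given $h=(h_1,\dots,h_L)$, the entries of $Mz$ are independent. Conditioning also on the signs at the other indices, we see that $(Mz)_{l,b}$ falls in any interval of length $A$ with probability at most $(n_{l,b}+1)^{-1/2}$. As $A\le T$,
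\[
\E\left[e^{-|(Mz)_{l,b}|/T}\,\middle|\,h\right]\le\frac2{\sqrt{n_{l,b}+1}}\sum_{t\ge0}e^{-tA/T}\le\frac{4T}{A\sqrt{n_{l,b}+1}}.
\]
For each $l$ the vector $(n_{l,b})_b$ is multinomial, so
\[
\E\prod_{b=1}^B\frac1{n_{l,b}+1}
=\frac{s!\,B^{-s}}{(s+B)!}\sum_{n_1+\dots+n_B=s}\frac{(s+B)!}{\prod_b(n_b+1)!}
\le\frac{s!\,B^B}{(s+B)!}\le\left(\frac Bs\right)^B.
\]
By Jensen's inequality and independence over $l$, we get $\E e^{-\|Mz\|_1/T}\le\big(4(T/A)\sqrt{B/s}\,\big)^N$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
(a) By Hoeffding's inequality this fails with probability at most $2n^2\exp(-K^{1/5}/2)$.

(b) We deduce this from (a). The Gram matrix of the vectors $p^i/\sqrt K$ has norm at most $1+n\delta$, so $\sum_it_i(p)^2\le1+n\delta$. Say that $\max_i|t_i(p)|=|t_1(p)|=1-v$. Since $p\ne\pm p^1$, we have $v\ge2/K$. If $v\ge2n\delta$, then
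\[
\sum_it_i(p)^4\le(1-v)\left(1+\frac v2\right)\le1-\frac1K.
\]
If $v<2n\delta$, note that $p$ differs from $p^1$ or from $-p^1$ in $vK/2$ places. Thus $|t_i(p)|\le\delta+v\le3n\delta$ for $i\ne1$, and
\[
\sum_it_i(p)^4\le1-v+81n^5\delta^4\le1-\frac2K+81K^{-11/10}\le1-\frac1K.
\]

(c) Let $\omega'$ be an independent copy of $\omega$, and let $\rho(\omega,\omega')$ be the mean of $\sgn f_\omega(p)\sgn f_{\omega'}(p)$ over $p\in\{-1,+1\}^K$. Averaging over the $n$ independent cores gives
\[
\E\,\E_\omega\,\pi(Y(\omega))=2^n\,\P\left(Y(\omega)=Y(\omega')\right)=\E_{\omega,\omega'}(1+\rho)^n.
\]
Suppose that $\omega$ and $\omega'$ share $m$ indices. Given the shared coordinates of $p$, the two signs are independent. By the Cauchy--Schwarz inequality,
\[
\rho\le\sum_{S\subset I}\widehat{\mathrm{Maj}}(S)^2,
\]
where $\widehat{\mathrm{Maj}}(S)$ are the Walsh coefficients of the majority function of $r$ variables, and $I\subset[r]$ has $m$ elements. By symmetry the sum is the same for all such $I$, so we may average over $I$. The squared coefficients add up to one, $\widehat{\mathrm{Maj}}(\emptyset)=0$, and a non-empty $S$ lies in a random $I$ with probability at most $m/r$. Hence $\rho\le m/r$.

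Further, $\P(m\ge t)\le\binom rt(r/K)^t\le(r^2/K)^t$. By~\eqref{eq:param},
\[
\E_{\omega,\omega'}(1+\rho)^n\le\sum_{t\ge0}\left(\frac{r^2}K\right)^te^{nt/r}\le\sum_{t\ge0}\left(\frac{r^2}{\sqrt K}\right)^t\le2.
\]
So (c) fails with probability at most $2/\sqrt K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For independent uniform signs $\eta_1,\dots,\eta_r$ put
\[
\beta_m=\E\left[\,|\eta_1+\dots+\eta_r|\,\eta_1\cdots\eta_m\right],\qquad m=0,2,4.
\]
The sum $R=\eta_3+\dots+\eta_r$ is odd. Averaging $|\eta_1+\eta_2+R|\,\eta_1\eta_2$ over $\eta_1,\eta_2$ gives
\[
\tfrac14\left(|R+2|-2|R|+|R-2|\right)=\tfrac12\mathbf 1\{|R|=1\}.
\]
Since $\pm1$ are the most likely of the $r-1$ values of $R$, we have $\beta_2=\frac12\P(|R|=1)\ge1/r$. Expanding $R^2$ and using exchangeability, we find that $\eta_3\eta_4$ has conditional mean $-1/(r-2)$ given $|R|=1$. Thus $\beta_4=-\beta_2/(r-2)$ and $|\beta_4|\ge1/r^2$.

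Fix $i$ and $p$, and let $v_c=p_cp^i_c$ for $c\in[K]$. Given $c_1,\dots,c_r$, the variables $\xi_a(p)$ are independent uniform signs, and $\xi_a(p^i)=\xi_a(p)v_{c_a}$. Therefore
\begin{equation}\label{eq:beta}
\E_\omega\left[\,|f_\omega(p)|\,\xi_1(p^i)\cdots\xi_m(p^i)\right]=\beta_m\,\E_\omega\left[v_{c_1}\cdots v_{c_m}\right].
\end{equation}
On the other hand, $t_i(p)^4$ is the mean of the product of $v$ over four independent uniform indices from $[K]$. Let $b_m$ be the probability that exactly $m$ values occur an odd number of times among these indices. Then $b_0+b_2+b_4=1$ and, by symmetry,
\[
t_i(p)^4=b_0+b_2\,\E_\omega[v_{c_1}v_{c_2}]+b_4\,\E_\omega[v_{c_1}v_{c_2}v_{c_3}v_{c_4}].
\]
By~\eqref{eq:beta}, the required identity holds with $\kappa=r^2\beta_0-b_0$ and
\[
\alpha_i(\omega)=r^2+\frac{b_2}{\beta_2}\,\xi_1(p^i)\xi_2(p^i)+\frac{b_4}{\beta_4}\,\xi_1(p^i)\xi_2(p^i)\xi_3(p^i)\xi_4(p^i).
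\]
The bounds on $\beta_2$ and $\beta_4$ give $0\le\alpha_i\le2r^2$.
\end{proof}

\end{document}
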